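# Which Heaps' Laws Can Coexist? Information Acquisition from Sampled Relational Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much information a random sample reveals when data items are records and pieces of information are the distinct answers of a conjunctive query. Records are drawn independently from a fixed distribution, and positive growth exponents (*Heaps' laws*) are given for finitely many projections and connected joins. We show that the largest exponent these laws allow for a query is the value of an extremal problem on finite databases. A single distribution reaches this value for all conjunctive queries at once, and it is *invariant under sampling*: in the limit, a fraction $r$ of the data reveals exactly a fraction $r^\tau$ of the answers of a query with exponent $\tau$. We then determine which laws can coexist. For the projections of one relation, with exponents in $(0,1)$, the condition is that $\tau/(1-\tau)$ be fractionally subadditive. Once acyclic joins are added, the conditions are those on Shannon entropies, and every information inequality occurs among them. By a theorem of Yashfe, coexistence is therefore undecidable. It is also undecidable for connected patterns in a directed graph whose links are sampled.

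## 1 Introduction

Suppose the number of distinct customers in a sales log grows like the square root of its length $n$, and so does the number of distinct products. How fast can the number of distinct customer–product pairs grow? What share of the pairs do we see in a random 20% of the log? If we read 20% of a log of web links, what share of the triangles do we find?

Counting alone allows $n$ pairs. For independently drawn records, the answer is $n^{2/3+o(1)}$. A growth law holds at every sample size, and this constrains the data more than the final counts do.

Gatterbauer [8] describes information acquisition as retrieval, extraction and integration, and analyzes it when each data item carries one piece of information. He finds a family of redundancy distributions that sampling leaves unchanged. For these, a fraction $r$ of the data yields a fraction $r^\tau$ of the information. A record, however, carries many pieces of information, and integration produces further pieces that no single record contains. Each kind of information has its own exponent. We ask how these exponents constrain each other, and whether one data set can be invariant for all kinds at once.

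**Main contributions.** Throughout, records are independent draws from a fixed distribution, and positive exponents are given for finitely many projections and connected joins.

1. We determine the largest exponent that the given ones allow for each conjunctive query. We construct one distribution that reaches all these exponents and is invariant for every conjunctive query (Theorem 1).
2. When the given joins are acyclic, we express the largest exponent through entropy (Theorem 2).
3. When only projections are given, we solve the problem explicitly and obtain two rules of thumb (Theorem 3).
4. We show that exponents of joins encode the whole almost entropic cone (Theorem 4). With [16], it follows that no algorithm decides which exponents can coexist.

The proofs are in the appendix.

## 2 Basic notions

We fix finitely many relation symbols of positive arity and a countably infinite set of values. A *fact* is an expression $R(v_1,\dots,v_j)$, and a *database* $D$ is a finite set of facts. A *source* is a probability distribution on facts. We draw data items independently from the source and write $D_n$ for the set of distinct facts among the first $n$.

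A (conjunctive) *query* $Q$ consists of finitely many *atoms* $R(x_1,\dots,x_j)$ in variables, and a nonempty subset of these variables, its *head*. A *match* in $D$ assigns values to the variables so that every atom becomes a fact of $D$. The restrictions of matches to the head form the set $Q(D)$ of *answers*. We identify an atom with its set of variables when convenient.

A query is *connected* if its atoms cannot be split into two nonempty groups without a common variable. Two kinds of queries have special names.

- A *projection* $P=\pi_SR$ has one atom with distinct variables, and its head consists of the positions $S$.
- A *join* has all its variables in the head. A relation symbol may occur in it several times.

For an answer $v$ of $P=\pi_SR$, let $d_v$ be the number of $R$-facts of $D$ that produce it. We put
$$M_\sigma(P,D)=\sum_{v\in P(D)}d_v^{\,\sigma}.$$

A *law* $\boldsymbol\tau$ is a finite family $\mathcal Q$ of projections and connected joins, with a number $\tau_Q>0$ for each member and $\tau_Q\le1$ for projections. A source *obeys* the law if, almost surely, $|Q(D_n)|\le n^{\tau_Q+o(1)}$ for all $Q\in\mathcal Q$. It *attains* the law if equality holds. For a single attribute, this is Heaps' law [11] at the level of exponents.

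The first $\lfloor rn\rfloor$ items are distributed as a sample without replacement from the first $n$. As in [8], we call $r$ the *recall*, and we call
$$r_u(Q,n)=\frac{|Q(D_{\lfloor rn\rfloor})|}{|Q(D_n)|}$$
the *unique recall*. A source is *invariant for $Q$ with exponent $\tau$* if, almost surely, $|Q(D_n)|=n^{\tau+o(1)}$ and $r_u(Q,n)\to r^\tau$ for every $r\in(0,1]$.

For a projection with $0<\tau<1$, this agrees with the invariance of [8]. By Karlin's theory of regularly varying frequencies [13, 9], the fraction of answers drawn exactly $k$ times then tends almost surely to $(-1)^{k-1}\binom{\tau}{k}$, the invariant family of [8].

## 3 Invariant sources

We first turn a law, which concerns all sample sizes, into a property of one database. Define the *effective size*
$$\|D\|=\max\Big\{|D|,\ \ M_{\tau_P}(P,D)^{1/\tau_P},\ \ |J(D)|^{1/\tau_J}\Big\},$$
where $P$ and $J$ range over the projections and joins of the law. Informally, this is the number of draws that a source obeying the law needs in order to produce $D$.

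**Proposition 1 (Laws as size bounds).** *A source obeys $\boldsymbol\tau$ if and only if $\|D_n\|\le n^{1+o(1)}$ almost surely.*

Let $D[r]$ keep each fact of $D$ independently with probability $r$. Effective size shrinks at least in proportion to $r$, in all moments.

**Lemma 1 (Effective size under sampling).** *For every $q>0$ there is a constant $C$, depending only on $q$ and the law, such that with $y=r\|D\|$,*
$$\mathbf E\,\|D[r]\|^q\le\begin{cases}Cy^q&\text{if }y\ge1,\\ Cy^{1/2}&\text{if }y<1.\end{cases}$$

For an arbitrary query $Q$, define
$$\boxed{\ \tau^*(Q)=\sup_{D:\ \|D\|>1}\frac{\log|Q(D)|}{\log\|D\|}\ }$$
Thus $|Q(D)|\le\|D\|^{\tau^*(Q)}$ for every $D$. The number $\tau^*(Q)$ is at most the number of atoms. It is positive because some database gives two answers. For $Q\in\mathcal Q$, we have $\tau^*(Q)\le\tau_Q$.

**Theorem 1 (Invariant sources).** *Let $\boldsymbol\tau$ be a law.*

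*(i) For every source that obeys $\boldsymbol\tau$ and every query $Q$, almost surely $|Q(D_n)|\le n^{\tau^*(Q)+o(1)}$. If $Q$ eventually has an answer, then also $\limsup_n r_u(Q,n)\ge r^{\tau^*(Q)}$.*

*(ii) There is a single source that obeys $\boldsymbol\tau$ and is invariant for every query $Q$, with exponent $\tau^*(Q)$.*

For (ii), we place a nearly extremal database at each scale. This gives the right exponents, but the remaining $n^{o(1)}$ factors can make unique recall oscillate. We therefore use many copies of each database and spread their log-probabilities by a Gaussian whose variance grows with the scale. The logarithm of every expected answer count then becomes almost convex in $\log n$. It is also almost linear, which forces its slope to converge. The same Gaussian serves all queries.

**Corollary 1 (Coexistence).** *For a law $\boldsymbol\tau$, the following are equivalent:*

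1. *Some source attains $\boldsymbol\tau$.*
2. *Some source that is invariant for every query attains $\boldsymbol\tau$.*
3. *$\tau^*(Q)=\tau_Q$ for all $Q\in\mathcal Q$.*

We call such a law *attainable*.

## 4 Exponents and entropy

A function $h$ on the subsets of a finite set $V$ is *almost entropic* if it is a limit of functions $W\mapsto c\,H(X_W)$. Here $c>0$, the $(X_i)_{i\in V}$ are finite-valued random variables, and $H$ is Shannon entropy. These functions form a closed convex cone, which is unchanged if we require $c=1$ [17]. Each is a *polymatroid*: monotone, submodular, and zero on the empty set.

A connected join $J$ is *acyclic* if its atoms can be made the nodes of a tree in which the atoms containing any given variable form a subtree. We fix one such tree. A *homomorphism* $\varphi:J\to Q$ is a map of variables that sends atoms to atoms. For an atom $A$, let $A[S]$ be the set of its variables in the positions $S$.

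**Theorem 2 (Entropy formula).** *Suppose all joins of the law are acyclic, and let $Q$ be any query. Then $\tau^*(Q)$ is the maximum of $h(\mathrm{head}\,Q)$ over the almost entropic $h$ on the variables of $Q$ that satisfy*
$$h(A)\le1\tag{1}$$
*for every atom $A$ of $Q$,*
$$(1-\tau_P)\,h(A[S])+\tau_P\,h(A)\le\tau_P\tag{2}$$
*for every projection $P=\pi_SR$ of the law and every $R$-atom $A$ of $Q$, and*
$$\sum_{A\in J}h(\varphi(A))-\sum_{AA'\text{ tree edge}}h(\varphi(A\cap A'))\le\tau_J\tag{3}$$
*for every join $J$ of the law and every homomorphism $\varphi:J\to Q$.*

The proof applies the entropy method for finite databases [2, 5, 14] to the effective size. Together with Corollary 1, it characterizes all attainable laws whose joins are acyclic.

## 5 Laws for projections

For a projection with exponent $\tau<1$, the natural coordinate is the *odds* $\theta=\tau/(1-\tau)$. For a vector $x$, we write $x(W)=\sum_{i\in W}x_i$.

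**Theorem 3 (Projections).**

*(a) If the law contains only projections, then $\tau^*(Q)$ is the value of a linear program: maximize $x(\mathrm{head}\,Q)$ over $x\ge0$, subject to (1) and (2) for $h(W)=x(W)$.*

*(b) Let a law prescribe an exponent $\tau_S\in(0,1)$ for every nonempty set $S$ of attributes of one relation, and nothing else. It is attainable if and only if its odds are fractionally subadditive:*
$$\boxed{\ \theta_S\le\sum_T\lambda_T\,\theta_T\ }\qquad\text{whenever }\lambda\ge0\text{ and }\sum_{T\ni i}\lambda_T\ge1\text{ for all }i\in S.$$

The odds need not be submodular. For three attributes, exponent $2/3$ for all single attributes and pairs can coexist with exponent $3/4$ for the triple.

**Rule of thumb 1 (Odds add at most).** *For independently drawn records, the odds of a combination of attributes are at most the sum of their separate odds.*

In the sales log, both odds equal 1, so pairs have exponent at most $2/3$. If the unique recalls converge, 20% of the log reveals about 45% of the customers and at least 34% of the pairs.

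Theorem 3 also applies to text. Let a data item be a window of $d$ consecutive words of a stationary random text, with windows drawn independently.

**Corollary 2 (Phrases).** *Numbers $\tau_1,\dots,\tau_d\in(0,1)$ are the exponents of the phrases of lengths $1,\dots,d$ in some stationary text if and only if their odds are nondecreasing and satisfy $\theta_{l+m}\le\theta_l+\theta_m$ whenever $l+m\le d$.*

Next, suppose both columns of a link relation have exponent $\tau$. For a link between variables $i$ and $j$, condition (2) says $x_i+\tau x_j\le\tau$ and $x_j+\tau x_i\le\tau$. Summing around a cycle of length $m$ gives $\tau^*\le m\tau/(1+\tau)$, and the constant vector gives equality.

**Rule of thumb 2 (Triangles).** *If links are drawn independently and the number of nodes grows at most like the square root of the data, then the limiting unique recall of triangles, when it exists, is at least $r$.*

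So 20% of such data reveals at least 20% of the triangles. Without repeated links, it would reveal 0.8% of them.

## 6 Laws for joins

Some laws with joins can still be evaluated by linear programming.

**Proposition 2 (Binary relations).** *If all arities are at most two and all joins of the law are acyclic, Theorem 2 holds with "polymatroid" in place of "almost entropic". For rational exponents, $\tau^*(Q)$ is then computable and attainability is decidable.*

Beyond this case, laws are as complicated as entropy itself. Let $d\ge2$ and $V=\{1,\dots,d\}$. For a $d$-ary relation $R$, let $J_S$ be the two-atom join that lists the pairs of $R$-facts agreeing on $S$.

**Theorem 4 (Laws encode entropy).** *Let $g(\emptyset)=0$ and $0<g(S)\le g(V)=1$ for nonempty $S\subseteq V$. Each of the following statements holds if and only if $g$ is almost entropic.*

*(a) The following law on one $d$-ary relation is attainable:*
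$$\tau_{\pi_SR}=\frac{g(S)}{1+g(S)}\quad(S\ne\emptyset),\qquad \tau_{J_S}=1-\frac{g(S)}2\quad(S\ne\emptyset,V).$$

*(b) The law of Appendix E.3 is attainable. It consists of connected joins over one binary relation.*

*(c) $\tau^*(Q)=1/2$ for the query and law of Appendix E.4. There, all arities are at most three and the law consists of joins with at most two atoms.*

*In (b) and (c), the queries depend only on $d$ and the exponents are affine functions of $g$.*

In (a), the odds of the projections are the numbers $g(S)$ themselves. Every information inequality is therefore a constraint on Heaps exponents.

We combine this with two known results. Matúš [15] proved that the almost entropic cone is not polyhedral for $d\ge4$. Yashfe [16] proved that no algorithm decides whether a given integer-valued set function is almost entropic.

**Corollary 3 (Limits of rules of thumb).** *For $d\ge4$, the attainable laws on the queries of (a) cannot be described by a finite Boolean combination of linear inequalities in the odds of the projections and the exponents of the joins. With $d$ and rational exponents as input, each of the statements (a), (b) and (c) is undecidable.*

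## 7 Related Work

The one-attribute theory goes back to Karlin [13]; see the survey [9]. Gatterbauer [8] exhibited the invariant redundancy distributions and conjectured that there are no others. This follows from the fixed-point theorem of Arratia, Liggett and Williamson [3]. Graphs built from independently drawn links are known as edge exchangeable graphs; see Janson [12]. We know of no earlier description of the exponents that can occur together, or of a source that is invariant for all conjunctive queries with prescribed exponents.

For a single finite database, Atserias, Grohe and Marx [4] bound joins through relation sizes. Gogacz and Toruńczyk [10] connect bounds under functional dependencies to the entropic cone. The closest work is that of Abo Khamis, Nakos, Olteanu and Suciu [2], who bound joins through $\ell_p$-norms of degree sequences. Our condition (2) is their inequality at $p=\tau_P$.

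Condition (3) comes from Kopparty and Rossman [14]. Abo Khamis, Kolaitis, Ngo and Suciu [1] use it to relate query containment to information inequalities, and Proposition 2 uses their normalization of polymatroids. The uniform relations of Lemma 2 are those of Chan and Yeung [5]. Theorem 2 assembles these known tools. What is new is that such static bounds capture growth laws exactly and that one invariant source realizes them all, together with the resulting descriptions of attainable laws.

Sums of the quantities $\tau/(1-\tau)$ also govern the chain rules for Rényi entropies of Dupuis [6], which are closely related to Rule of thumb 1. The description of fractionally subadditive functions as maxima of additive ones appears in Feige [7].

## 8 Discussion and Outlook

For one attribute, every exponent in $(0,1)$ has an invariant distribution. For relational data, the exponents constrain each other, but invariance adds no further constraint: every attainable law is attained by an invariant source.

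Our results are asymptotic. They assume independent draws and laws that hold as $n\to\infty$, so they need not apply to a power law observed over a short range. The counts in our invariant sources include slowly varying factors. Queries that both join and project are covered by Theorem 1 as targets, but we have not allowed them as members of a law. That case remains open.

# A Nomenclature

| Symbol | Meaning |
|---|---|
| $D_n$ | distinct facts among the first $n$ data items |
| $D[r]$ | sample that keeps each fact of $D$ with probability $r$ |
| $r,\ r_u$ | recall and unique recall |
| $M_\sigma(P,D)$ | sum of $d_v^{\,\sigma}$ over the answers of a projection |
| $\lVert D\rVert$ | effective size |
| $\tau_Q,\ \tau^*(Q)$ | prescribed exponent and largest possible exponent |
| $\theta$ | odds $\tau/(1-\tau)$ |

Logarithms are natural. The letters $c$ and $C$ denote positive constants that may change from line to line.

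# B Details Section 3 (invariant sources)

## B.1 Proof of Proposition 1

For $Q\in\mathcal Q$ we have $|Q(D)|\le\|D\|^{\tau_Q}$, so the size bound implies that the law is obeyed. For the converse, only the terms of projections $P$ with $\tau=\tau_P<1$ need an argument.

Let $p_v$ be the probability that one draw produces the answer $v$, and let $m_n=|\{v:p_v\ge1/n\}|$. Each of these $m_n$ values is missed by $n$ draws with probability at most $1/e$. By Markov's inequality, $|P(D_n)|\ge m_n/2$ with probability at least $1-2/e>0$. Hence $m_n\le n^{\tau+o(1)}$. Summing over dyadic ranges gives $\sum_vp_v^\sigma<\infty$ for every $\sigma\in(\tau,1)$.

The number $d_v$ is at most the number of draws that produce $v$. Jensen's inequality therefore gives
$$\mathbf E\,M_\sigma(P,D_n)\le\sum_v(np_v)^\sigma=O(n^\sigma).$$
Apply Markov's inequality and the Borel–Cantelli lemma along powers of two. By monotonicity in $n$, almost surely $M_\sigma(P,D_n)\le n^{\sigma+o(1)}$. Hölder's inequality now yields
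$$M_\tau\le M_0^{1-\tau/\sigma}M_\sigma^{\tau/\sigma}\le n^{1-\tau/\sigma+\tau+o(1)}.$$
Let $\sigma$ decrease to $\tau$ along a sequence. □

## B.2 Proof of Lemma 1

Put $N=\|D\|$, and first let $y=rN\ge1$. Fix an integer $p\ge1$.

Let $J$ be a join of the law, with exponent $\tau$. Consider the $p$-tuples of answers that together use exactly $j$ distinct facts. Here $j$ is bounded by a constant. There are at most $CN^j$ such tuples, since each is determined by the facts and by the assignment of atoms to facts. There are also at most $N^{p\tau}$. Each survives with probability $r^j\le r^{\min(j,p\tau)}$. Thus
$$\mathbf E\,|J(D[r])|^p\le C\sum_jy^{\min(j,p\tau)}\le Cy^{p\tau}.$$
The same count for $p$-tuples of facts gives $\mathbf E\,|D[r]|^p\le Cy^p$.

Let $P$ be a projection of the law, with exponent $\tau$. Then $M_\tau(P,D[r])=\sum_vX_v^\tau$, where the $X_v$ are independent binomial variables with means $\lambda_v=rd_v$. These means satisfy $\sum_v\lambda_v^\tau\le y^\tau$.

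A binomial variable of mean $\lambda$ has $\mathbf EX^\beta\le C_\beta\lambda^\beta$ for $\lambda\ge1$, and $\mathbf EX^\beta\le C_\beta\lambda$ for $\lambda<1$. So for $1\le i\le p$,
$$\sum_v\mathbf EX_v^{i\tau}\le C\sum_v(\lambda_v^{i\tau}+\lambda_v^\tau)\le Cy^{i\tau}.$$
Expand the $p$-th power of $\sum_vX_v^\tau$ and group equal indices. Independence gives $\mathbf E\,M_\tau(P,D[r])^p\le Cy^{p\tau}$.

Since $p$ is arbitrary, Jensen's inequality proves the claim for $y\ge1$.

If $y<1$ and $D\neq\emptyset$, then $D[r]$ is nonempty with probability at most $y$. By monotonicity and the Cauchy–Schwarz inequality,
$$\mathbf E\,\|D[r]\|^q\le y^{1/2}\big(\mathbf E\,\|D[1/N]\|^{2q}\big)^{1/2}\le Cy^{1/2}.\qquad\square$$

## B.3 Proof of Theorem 1 and Corollary 1

The first claim of (i) follows from Proposition 1 and the definition of $\tau^*$. For the second, let $r<1$ and suppose that $r_u(Q,n)\le u<r^{\tau^*(Q)}$ for all large $n$. Define $n_{j+1}=\lceil n_j/r\rceil$. Then $\lfloor rn_{j+1}\rfloor=n_j$ and $n_j=\Theta(r^{-j})$. We obtain $|Q(D_{n_j})|\ge cu^{-j}$, which contradicts the first claim.

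We prove (ii) in six steps.

**Step 1: a database for each scale.** The product $D\otimes D'$ has one $R$-fact for each pair of $R$-facts, obtained by pairing their values position by position. Answer counts and the sums $M_\sigma$ are multiplicative, so $\|D\otimes D'\|\le\|D\|\,\|D'\|$.

Under unions on disjoint sets of values, sizes, the sums $M_\sigma$ and the answer counts of connected queries are additive. A union of $m$ databases therefore has effective size at most $m^C$ times the largest of their effective sizes.

Enumerate the connected queries as $Q_1,Q_2,\dots$, and fix $m$. For each $i\le m$, choose a database that comes within $1/m$ of the supremum defining $\tau^*(Q_i)$. Take suitable powers of these databases and form their disjoint union. For all large $k$, this gives a database of effective size at most $e^k$ with at least $e^{(\tau^*(Q_i)-2/m)k}$ answers to each $Q_i$, $i\le m$.

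Now let $m=m(k)$ tend to infinity slowly enough. We obtain databases $B_k$, empty for small $k$, and a function $\varepsilon\to0$ such that
$$\|B_k\|\le e^k,\qquad \log|Q(B_k)|\ge\big(\tau^*(Q)-\varepsilon(k)\big)k.\tag{4}$$
The second inequality holds for each connected $Q$ and all large $k$.

Replace $k\varepsilon(k)$ by a concave majorant that is still $o(k)$. We may thus assume that $\varepsilon(s)$ is defined and nonincreasing for real $s\ge1$, and that $s\varepsilon(s)$ is nondecreasing and at least $\sqrt s$. Put
$$v(s)=s\,\varepsilon(s)^{1/2},\qquad b(s)=s\,\varepsilon(s)^{2/5},\qquad\mu(s)=s\,\varepsilon(s)^{1/3}.$$
Then $\sqrt s\le s\varepsilon=o(v)$, $v=o(b)$, $b=o(\mu)$ and $\mu=o(s)$.

Each $f\in\{v,b,\mu\}$ is nondecreasing and has $f(s)/s$ nonincreasing. Hence $|f(s')-f(s)|\le|s'-s|f(s)/s$. Since $\mu^2/s=o(v)$,
$$f(s')=f(s)+o(v(s))\qquad\text{uniformly for }|s'-s|\le3\mu(s).\tag{5}$$

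**Step 2: the source.** Let $U_k$ be normal with mean $-\mu(k)$ and variance $v(k)$. Independently for each $k$, take a Poisson process on $\mathbb R$ whose intensity is $e^{b(k)}$ times the distribution of $U_k$. For each of its points $u$, make a copy of $B_k$ on new values and give every fact of the copy the weight $e^{u-k}$.

The total weight $Z$ has expectation at most $\sum_ke^{b(k)-\mu(k)+v(k)/2}<\infty$. It is almost surely positive. Dividing the weights by $Z$ defines a source.

Let each fact arrive according to an independent Poisson process whose rate is its weight. Given the weights, the successive arrivals are independent draws from the source. Until Step 6, probabilities refer to both the weights and the arrivals.

Fix a connected query $Q$ and write $\gamma=\tau^*(Q)>0$. Let $N(s)$ be the number of its answers at time $e^s$. This is a sum over copies. The copy of $B_k$ at the point $u$ has by then been sampled at rate $1-\exp(-e^{x-k})$, where $x=s+u$. Let $m_{k,p}(x)$ be the $p$-th moment of its number of answers, for $p=1,2$.

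With $\kappa=\min(\gamma,1)/2$, Lemma 1 and (4) give
$$m_{k,p}(x)\le e^{p\gamma k},\qquad m_{k,p}(x)\le C\,(e^{p\gamma x}+e^{\kappa x}).\tag{6}$$
Each answer has a match that uses boundedly many facts, so
$$m_{k,1}(x)\ge c\,|Q(B_k)|\qquad\text{for }x\ge k.\tag{7}$$
By Campbell's formulas, $N(s)$ has mean $F_1(s)$ and variance $F_2(s)$, where
$$F_p(s)=\sum_ke^{b(k)}\,\mathbf E\,m_{k,p}(s+U_k).$$

**Step 3: size of the moments.** Put $\Phi_p=p\gamma\mu-b-p^2\gamma^2v/2$. We claim that
$$\begin{aligned}\log F_1(s)&=\gamma s-\Phi_1(s)+o(v(s)),\\ \log F_2(s)&\le2\gamma s-\Phi_2(s)+o(v(s)).\end{aligned}\tag{8}$$

Let $k_0=s-3\mu(s)$. By the first bound in (6), for large $s$ the terms with $k\le k_0$ contribute at most
$$s\,e^{b(s)+p\gamma k_0}\le e^{p\gamma s-\Phi_p(s)}\,e^{-\gamma\mu(s)}.\tag{9}$$
By the second bound in (6), the other terms contribute at most
$$Ce^{p\gamma s}\sum_{k>k_0}e^{-\Phi_p(k)}+Ce^{\kappa s}\sum_ke^{b(k)-\kappa\mu(k)+\kappa^2v(k)/2}.$$
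The last series converges. Since $\kappa<\gamma$ and $\Phi_p(s)=o(s)$, the second summand is negligible.

For fixed $\eta>0$, the function
$$\Phi_p-\eta v=\mu\cdot\big(p\gamma-\varepsilon^{1/15}-(p^2\gamma^2/2+\eta)\,\varepsilon^{1/6}\big)$$
is eventually nondecreasing, and $\sum_ke^{-\eta v(k)}<\infty$. Hence
$$\sum_{k>k_0}e^{-\Phi_p(k)}\le C_\eta\, e^{-\Phi_p(k_0)+\eta v(k_0)}.$$
Using (5) and letting $\eta\to0$ proves both upper bounds in (8).

For the lower bound, keep only the term $k=\lfloor s-\mu(s)+\gamma v(s)\rfloor$. By (5), the event $s+U_k\ge k$ requires $U_k$ to exceed its mean by $(\gamma+o(1))v(s)$. Its probability is $e^{-\gamma^2v(s)/2+o(v(s))}$. From (4), (5) and (7), with all functions evaluated at $s$,
$$\log F_1(s)\ge b-\tfrac12\gamma^2v+\gamma(s-\mu+\gamma v)-o(v)=\gamma s-\Phi_1(s)-o(v).$$

**Step 4: the slope converges.** Fix a large $s_0$ and put $v_0=v(s_0)$. Let $G(s)$ be the part of $F_1(s)$ with $k\ge s_0/2$. By (8) and (9), $G(s)=(1-o(1))F_1(s)$ uniformly for $|s-s_0|\le v_0$, as $s_0\to\infty$.

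Each term of $G(s)\,e^{(s-s_0)^2/v_0}$ is a positive multiple of
$$\int m_{k,1}(x)\exp\Big(\frac{(s-s_0)^2}{v_0}-\frac{(x-s+\mu(k))^2}{2v(k)}\Big)\,dx.$$
For $k\ge s_0/2$ we have $v(k)\ge v_0/2$, so the exponent is convex in $s$. Sums and integrals of log-convex functions are log-convex. Therefore
$$\psi(z)=\log G(s_0+z)-\gamma(s_0+z)+\Phi_1(s_0)+z^2/v_0$$
is convex on $[-v_0,v_0]$.

By (5) and (8), $|\psi(z)-z^2/v_0|\le\eta v_0$ on this interval, for some $\eta=\eta(s_0)\to0$. We may take $\eta\ge v_0^{-1}$. Then $w=\sqrt\eta\,v_0$ tends to infinity, and $|\psi|\le2\eta v_0$ on $[-w,w]$. By convexity, $\psi$ is Lipschitz on $[-w/2,w/2]$ with constant
$$\frac{4\eta v_0}{w/2}=8\sqrt\eta.$$
So $\psi(z)-\psi(0)\to0$ for each fixed $z$, which means
$$F_1(s+z)/F_1(s)\to e^{\gamma z}\qquad(s\to\infty).\tag{10}$$

**Step 5: concentration.** By (8), for large $s$,
$$F_2(s)/F_1(s)^2\le e^{-b(s)+\gamma^2v(s)+o(v(s))}\le e^{-\sqrt s}.$$
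Chebyshev's inequality and the Borel–Cantelli lemma give $N(s)/F_1(s)\to1$ almost surely along each grid $s\in\frac1m\mathbb N$. Both functions are nondecreasing, so (10) extends the convergence to all real $s\to\infty$.

The $n$-th arrival occurs at time $(1+o(1))\,n/Z$. By monotonicity and (10), almost surely
$$|Q(D_n)|\sim F_1(\log(n/Z)).$$
Now (8) gives the exponent $\gamma$, and (10) gives $r_u(Q,n)\to r^\gamma$ for every $r$.

**Step 6: all queries.** There are countably many connected queries. By Fubini's theorem, almost every choice of weights gives a source that is invariant for all of them. Fix such a source. It obeys the law, since $\tau^*(Q)\le\tau_Q$ on $\mathcal Q$.

The answer count of a general query $Q$ is a product over its connected components. A component without head variables eventually has a match, because the join with the same atoms does. From then on it contributes the factor 1.

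The source is therefore invariant for $Q$, with exponent equal to the sum of $\tau^*$ over the other components. This sum is at most $\tau^*(Q)$ by (i). It is at least $\tau^*(Q)$ by the product formula for $|Q(D)|$. This proves (ii).

In Corollary 1, statement 1 implies 3 by (i), statement 3 implies 2 by (ii), and 2 trivially implies 1. □

# C Details Section 4 (exponents and entropy)

Call a finite nonempty set $T$ of assignments on $V$ *uniform* if, for every $W\subseteq V$, all elements of the projection $\pi_WT$ have equally many extensions in $T$. For $W\subseteq W'$, each element of $\pi_WT$ then has $|\pi_{W'}T|/|\pi_WT|$ extensions in $\pi_{W'}T$.

**Lemma 2 (Uniform relations [5]).** *For every almost entropic $h$ there are uniform sets $T_k$ with $\log|\pi_WT_k|=k\,h(W)+o(k)$ for all $W$.*

*Proof.* First let $h(W)=cH(X_W)$, where $X$ has rational probabilities. Choose $\ell=ck+O(1)$ divisible by their denominators. Let $T_k$ be the set of sequences of length $\ell$ whose empirical distribution is that of $X$. The value of variable $i$ is the sequence of $i$-th coordinates.

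Permutations of the $\ell$ positions act transitively on $T_k$ and commute with projections, so $T_k$ is uniform. Each $|\pi_WT_k|$ is a multinomial coefficient with logarithm $\ell H(X_W)+O(\log\ell)$. The general case follows by approximating $h$ and improving the approximation slowly with $k$. □

*Proof (Theorem 2).* The feasible functions form a compact set containing zero, so the maximum exists.

*Upper bound.* Let $\|D\|>1$ and $Q(D)\ne\emptyset$. Choose one match for each answer, and let $X$ be uniform on the chosen matches. Put $h(W)=H(X_W)/\log\|D\|$. Then $h(\mathrm{head}\,Q)=\log|Q(D)|/\log\|D\|$, so it suffices to check that $h$ is feasible.

Condition (1) holds because $X_A$ takes at most $|D|$ values. For (2), let $q_v$ be the probability that the fact given by $X_A$ has the value $v$ on $S$. By Jensen's inequality,
$$H(X_{A[S]})+\tau_PH(X_A\mid X_{A[S]})\le\sum_vq_v\log\frac{d_v^{\,\tau_P}}{q_v}\le\log M_{\tau_P}(P,D)\le\tau_P\log\|D\|.$$

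For (3), root the tree of $J$ and build a random assignment of its variables. On the root atom, use the distribution of $X\circ\varphi$. For an atom $A'$ with parent $A$, draw the variables of $A'\setminus A$ from the conditional distribution of $X\circ\varphi$ given the values on $A\cap A'$. By acyclicity, these variables have not been assigned before.

On each atom, the result has the same distribution as $X\circ\varphi$, so it is a match of $J$. By the chain rule, its entropy is $\log\|D\|$ times the left side of (3). This entropy is at most $\log|J(D)|\le\tau_J\log\|D\|$.

*Lower bound.* Let $h$ be feasible and take $T=T_k$ from Lemma 2. Tag each value with the name of its variable. Let $B$ consist of the facts obtained by applying each $t\in T$ to each atom of $Q$. Then $|Q(B)|\ge|\pi_{\mathrm{head}\,Q}T|$, and $|B|\le e^{k+o(k)}$ by (1).

Since $d\mapsto d^{\tau_P}$ is subadditive, (2) gives
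$$M_{\tau_P}(P,B)\le\sum_{R\text{-atoms }A}|\pi_{A[S]}T|^{1-\tau_P}\,|\pi_AT|^{\tau_P}\le e^{k\tau_P+o(k)}.$$

The tags of a match of $J$ in $B$ define a homomorphism $\varphi:J\to Q$. Counting along the tree and using uniformity, the number of matches with a given $\varphi$ is
$$\prod_{A\in J}|\pi_{\varphi(A)}T|\ \Big/\prod_{AA'\text{ tree edge}}|\pi_{\varphi(A\cap A')}T|.$$
By (3), this is at most $e^{k\tau_J+o(k)}$, and there are finitely many $\varphi$. Thus $\|B\|\le e^{k+o(k)}$, which gives $\tau^*(Q)\ge h(\mathrm{head}\,Q)$. □

# D Details Section 5 (laws for projections)

*Proof (Theorem 3).* (a) Nonnegative additive functions are almost entropic, by independent variables. So the value of the linear program is at most $\tau^*(Q)$.

Conversely, let $h$ be feasible in Theorem 2. Number the variables with the head first, and put $x_i=h([i])-h([i-1])\ge0$, where $[i]=\{1,\dots,i\}$. Submodularity gives $x(W)\le h(W)$ for all $W$, with equality on the head. The coefficients in (1) and (2) are nonnegative, so $x$ is feasible.

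(b) Let $V$ be the set of all attributes. For the query $\pi_SR$, the constraints are $x(V)\le1$ and
$$x(T)\le\theta_T\,(1-x(V))\qquad\text{for all }T\neq\emptyset.\tag{11}$$
If the law is attainable, some feasible $x$ has $x(S)=\tau_S$. For any $\lambda$ as in the theorem,
$$\tau_S\le\sum_T\lambda_T\,x(T)\le(1-\tau_S)\sum_T\lambda_T\theta_T,$$
which is the stated inequality.

Conversely, suppose the inequalities hold, and fix $S$. By linear programming duality, there is $y\ge0$ supported on $S$ with $y(S)=\theta_S$ and $y(T)\le\theta_T$ for all $T$. Then $x=y/(1+\theta_S)$ satisfies (11) and has $x(S)=x(V)=\tau_S$. Corollary 1 applies. □

*Proof (Corollary 2).* By stationarity, the exponent of an interval of positions depends only on its length. An interval is covered by any longer interval containing it, and by two intervals that partition it. Theorem 3(b) gives necessity.

For sufficiency, put $x_i=\theta_i-\theta_{i-1}$ with $\theta_0=0$. Give a nonempty set $S$ of positions the odds $\max(x(S),\theta_1)$. This function is a maximum of nonnegative additive functions, so it is fractionally subadditive. Theorem 3(b) provides a distribution on phrases of length $d$ with these odds.

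Concatenate independent such phrases, separated by $d$ blanks, and shift the text by a uniform offset modulo $2d$. The result is stationary. A window of length $m\le d$ meets at most one phrase, in an interval $\{j+1,\dots,j+l\}$ with $l\le m$. The odds of this interval are
$$\max(\theta_{j+l}-\theta_j,\ \theta_1)\le\theta_m,$$
with equality for $j=0$ and $l=m$. Each offset receives a positive share of the draws, so the exponent of the window is the largest exponent over the offsets. This is $\tau_m$. □

# E Details Section 6 (laws for joins)

## E.1 Proof of Proposition 2

Let $h$ be a feasible polymatroid. Number the variables with the head first. Following [1], define
$$I_j(W)=h(W\cup[j-1])+h([j])-h(W\cup[j])-h([j-1]),\qquad h'(W)=\sum_j\max_{i\in W}I_j(\{i\}),$$
with $h'(\emptyset)=0$.

Each $I_j$ is nonnegative and monotone, and $\sum_jI_j(W)=h(W)$. Hence $h'\le h$, with equality on single variables. Equality also holds on the head, because $I_j(\{j\})=h([j])-h([j-1])$.

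A function $W\mapsto\max_{i\in W}c_i$ with $c_i\ge0$ is almost entropic: take prefixes of one random bit string. So $h'$ is almost entropic, and it satisfies (1) and (2).

The left side of (3) is the term of the root plus terms $h(\varphi(A'))-h(\varphi(A\cap A'))$, where $A$ is the parent of $A'$. With arity at most two, $A\cap A'$ is either a single variable or all of $A'$. In both cases the term does not increase when $h'$ replaces $h$. Thus $h'$ is feasible and has the same objective value. □

## E.2 Proof of Theorem 4(a)

Suppose the law is attainable. Apply Corollary 1 and Theorem 2 to $\pi_VR$, whose exponent is $1/2$. We get a feasible almost entropic $h$ on $V$ with $h(V)=1/2$. Condition (2) gives $h(S)\le g(S)/2$. Map both atoms of $J_S$ to the single atom of $\pi_VR$. Then (3) gives $1-h(S)\le1-g(S)/2$. Hence $g=2h$ is almost entropic.

Conversely, let $g$ be almost entropic. Take $T_k$ from Lemma 2 for $g/2$, and view it as an instance of $R$. By uniformity,
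$$M_\tau(\pi_SR,T_k)=|\pi_ST_k|^{1-\tau}|T_k|^\tau,\qquad |J_S(T_k)|=|T_k|^2/|\pi_ST_k|.$$
Substituting the prescribed exponents gives $\|T_k\|\le e^{k+o(k)}$. It follows that $\tau^*(J_S)\ge1-g(S)/2$.

For the projection on $S$, put $\gamma=\tau^*(\pi_SR)$ and sample $T_k$ at rate $r=|\pi_ST_k|/|T_k|$. Each answer survives with probability at least $1-1/e$, and $r\|T_k\|\ge1$. Lemma 1 gives
$$(1-1/e)\,|\pi_ST_k|\le\mathbf E\,\|T_k[r]\|^\gamma\le e^{\gamma k(1+g(S))/2+o(k)}.$$
Thus $\gamma\ge g(S)/(1+g(S))$, and Corollary 1 applies. □

## E.3 Proof of Theorem 4(b)

We describe joins over one binary relation as directed graphs. Take variables $z$, $y_S$ for nonempty $S\subseteq V$, and $x_i$ for $i\in V$. Add the arcs $z\to y_S$, and $y_S\to x_i$ for $i\in S$.

Add a *frame* $K$, consisting of a directed cycle $c_0\to c_1\to\dots\to c_{\ell-1}\to c_0$ of large odd length $\ell$ and the extra arc $c_1\to c_0$. Give each variable $u$ outside the frame its own index $\iota(u)$, a multiple of 3 in $[3,\ell-3]$, and add the arc $c_{\iota(u)}\to u$. Call the resulting graph $L$.

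The law consists of the following connected joins, for all nonempty $S$:

- $L$, with exponent $1/2$;
- the subgraph $L_S$ induced on $K$, $y_S$ and $\{x_i:i\in S\}$, with exponent $g(S)/2$;
- two copies of $L$ glued along $K$ and $\{x_i:i\in S\}$, called $L'_S$, with exponent $1-g(S)/2$.

Suppose the law is attainable. Then there are databases $D$ with $\|D\|>1$ and $\log|L(D)|/\log\|D\|\to1/2$. Let $X$ be a uniform match of $L$, and put $Y_i=(X_K,X_{x_i})$. Since $X$ restricts to a match of $L_S$,
$$H(Y_S)\le\tfrac12g(S)\log\|D\|.$$
Two copies of $X$ that are conditionally independent given $Y_S$ form a match of $L'_S$. So
$$2H(X)-H(Y_S)\le\big(1-\tfrac12g(S)\big)\log\|D\|.$$
Hence $H(Y_S)/\log\|D\|\to g(S)/2$, and $g$ is almost entropic.

Conversely, let $g$ be almost entropic and take $T=T_k$ for $g/2$. Build a graph $D$ with one copy of $K$ and with disjoint sets of nodes:

- of type $z$, the elements of $T$;
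- of type $y_S$, the elements of $\pi_ST$;
- of type $x_i$, the elements of $\pi_{\{i\}}T$.

Link each node of type $z$ to its projections, each node of type $y_S$ to its coordinates, and $c_{\iota(u)}$ to all nodes of type $u$.

We claim that every match of one of our joins fixes the frame and respects types. All closed walks of $D$ lie in $K$, so the frame maps into $K$. The simple cycles of $K$ have lengths 2 and $\ell$. Since $\ell$ is odd, the long cycle maps by a rotation, and the extra arc forces this rotation to be the identity.

A variable $u$ outside the frame therefore maps to a node of type $u$ or to $c_{\iota(u)+1}$. The only neighbors of $c_{\iota(u)+1}$ are $c_{\iota(u)}$ and $c_{\iota(u)+2}$. Their indices are not 1 modulo 3, so neither is the image of a variable outside the frame. But $u$ is adjacent to such a variable. Hence $u$ maps to a node of type $u$, which proves the claim.

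Consequently,
$$|L(D)|=|T|,\qquad|L_S(D)|=|\pi_ST|,\qquad|L'_S(D)|=|T|^2/|\pi_ST|.$$
Also $|D|=O(|T|)$. So $\|D\|\le e^{k+o(k)}$, and each join $J$ of the law has $e^{k\tau_J+o(k)}$ answers. Corollary 1 applies. □

## E.4 Proof of Theorem 4(c)

The query $Q$ has a variable $z_S$ for each nonempty $S\subseteq V$, and its head is $\{z_V\}$. Its atoms and the law are as follows, where $m=\max S$.

| Atom of $Q$ | Range | Join in the law | Exponent |
|---|---|---|---|
| $U_S(z_S)$ | all $S$ | $U_S(x)$ | $g(S)/2$ |
| $R_S(z_V,z_S)$ | $S\ne V$ | $R_S(x,y),R_S(x',y)$ | $1-g(S)/2$ |
| $E_S(z_{S\setminus\{m\}},z_{\{m\}},z_S)$ | $S$ not a singleton | $E_S(x,y,z),E_S(x,y,z')$ | $g(S)/2$ |

Each symbol occurs once in $Q$, so each join has exactly one homomorphism to $Q$. We use Theorem 2.

For feasible $h$, the first row gives $h(z_S)\le g(S)/2$. In particular, $\tau^*(Q)\le1/2$. Suppose that $h(z_V)=1/2$. The second row then gives $h(z_S)\ge g(S)/2$, so equality holds.

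Write $x,y,z$ for the three variables of the $E_S$-atom. The third row gives
$$2h(xyz)-h(xy)\le g(S)/2=h(z).$$
By monotonicity, $h(xyz)=h(xy)=h(z)$. Thus $z$ and $\{x,y\}$ determine each other, in the sense that adding one to the other does not increase $h$. By induction and submodularity, $z_S$ and $\{z_{\{i\}}:i\in S\}$ determine each other. So $g/2$ is the restriction of $h$ to the variables $z_{\{i\}}$, and $g$ is almost entropic.

Conversely, if $g$ is almost entropic, then so is
$$h(W)=\tfrac12\,g\Big(\bigcup_{z_S\in W}S\Big).$$
This function satisfies (1), meets every condition (3) with equality, and has $h(z_V)=1/2$. □

## E.5 Proof of Corollary 3

Suppose a finite linear description exists. Intersect it with the linear conditions $0<\theta_S\le\theta_V=1$ and $\tau_{J_S}=1-\theta_S/2$, and take the closure. By Theorem 4(a), the result is an affine copy of the section $h(V)=1$ of the almost entropic cone, since positive functions are dense in that section. The section would then be a compact convex finite union of polytopes, hence a polytope. This contradicts [15].

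For undecidability, let an integer-valued set function $h$ be given. If it is not a polymatroid, it is not almost entropic. Otherwise, delete the elements $i$ with $h(\{i\})=0$, which does not affect whether $h$ is almost entropic. If at most one element remains, $h$ is almost entropic. In the remaining case, $g=h/h(V)$ satisfies the assumptions of Theorem 4. An algorithm for any of (a), (b) or (c) would therefore decide whether $h$ is almost entropic, contradicting [16]. □
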